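# A short proof that symmetric unimodal densities with finite variance are $\mathcal M$-undecomposable

Claude

*Autonomous unpublished manuscript*

**Abstract** Chia and Nakano proved that if a symmetric unimodal density with finite variance is a mixture of two densities, then its standard deviation is at most the sum of theirs. We give a short proof, based on the fact that two intervals carry no more probability than the central interval of the same total length. The argument also determines all cases of equality. With minor changes, it proves the known extension to finite mixture decompositions of elliptical unimodal densities with finite second moments.

**Keywords** $\mathcal M$-decomposability · Symmetric unimodal densities · Mixture · Standard deviation · Bathtub principle

## 1 Introduction

A density with two distant peaks can be split into components that are far narrower than the whole. Chia and Nakano (2009, Theorems 3 and 4) showed that symmetric unimodal densities resist such splitting. If a symmetric unimodal density $f$ with finite variance is a mixture of arbitrary densities $g$ and $h$, then the standard deviations satisfy $\sigma_f\le\sigma_g+\sigma_h$. Equality occurs only when a uniform density is cut into two adjacent uniform pieces. Chia and Nakano (2008, Theorem 2.3) extended the inequality to several components and to elliptical unimodal densities.

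The only earlier proofs known to us are in these two papers, and they follow the same plan. The density is approximated by a finite mixture of nested uniform densities. Each uniform layer is divided between the components, and the variance of each piece is bounded from below. The bounds are then recombined through an algebraic inequality. In one dimension this is the subadditivity of $(\sum x_i^3/\sum x_i)^{1/2}$, which is proved by a second-derivative computation and the Cauchy–Schwarz inequality.

The proof given here needs none of these steps. We draw a point from $f$, measure its distance to each component mean in units of that component's standard deviation, and keep the smaller distance. The mean square of this quantity is plainly at most $1$. A comparison of interval lengths shows that it is at least $\sigma_f^2/(\sigma_g+\sigma_h)^2$.

The tools are classical. Our only lemma is a case of the bathtub principle (Lieb and Loss 2001, Theorem 1.14), and we prove it by the exchange argument of Neyman and Pearson (1933). Bounding the distance to the nearest of several centres through the volume of a union of balls is a standard idea in quantization; see Graf and Luschgy (2000). Our contribution is to apply this idea to the mixture, with each distance scaled by the standard deviation of its component.

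In Sect. 2, we fix the notation and recall $\mathcal M$-decomposability. In Sect. 3, we prove the lemma. Section 4 contains the proof of the inequality and of its equality condition. Elliptical densities are treated in Sect. 5, and Sect. 6 concludes.

## 2 $\mathcal M$-decomposability

Until Sect. 5, densities are defined on the real line. We write $\mu_f$ and $\sigma_f$ for the mean and standard deviation of $f$, $\mathcal U(\cdot\,|a,b)$ for the uniform density on $[a,b]$, and $\lambda$ for Lebesgue measure. Identities between densities are understood almost everywhere.

A density $f$ is *symmetric unimodal* with mode $m$ if $f(m-x)=f(m+x)$ for all $x$ and $f$ is non-increasing on $(m,\infty)$. It need not be bounded or continuous. Two densities $g,h$ form a *decomposition pair* of $f$ if

$$
f=\alpha\, g+(1-\alpha)\,h\qquad\text{for some }0<\alpha<1. \tag{1}
$$

No assumption is made on the shapes of $g$ and $h$. If $f$ has finite variance, then so do $g\le f/\alpha$ and $h\le f/(1-\alpha)$. Also $\sigma_g,\sigma_h>0$, since a distribution with a density is not a point mass.

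**Definition 1** (Chia and Nakano 2009) A density $f$ with finite variance is *$\mathcal M$-undecomposable* if $\sigma_f\le\sigma_g+\sigma_h$ for every decomposition pair $\{g,h\}$. It is *strictly $\mathcal M$-undecomposable* if this inequality is always strict.

*Example 1* (Uniform density cut in two) Let $a<c<b$. Then $g=\mathcal U(\cdot\,|a,c)$ and $h=\mathcal U(\cdot\,|c,b)$ form a decomposition pair of $f=\mathcal U(\cdot\,|a,b)$, with $\alpha=(c-a)/(b-a)$, and

$$
\sigma_g+\sigma_h=\frac{c-a}{\sqrt{12}}+\frac{b-c}{\sqrt{12}}=\sigma_f .
$$

## 3 Central intervals

Among sets of a given length, the interval centred at the mode has the largest probability.

**Lemma 1** (Set with maximum probability) *Let $f$ be a symmetric unimodal density with mode $0$. Let $B=[-k,k]$ with $k>0$, and let $A$ be a measurable set with $\lambda(A)\le\lambda(B)$. Then*

$$
\int_A f\le\int_B f .
$$

*If equality holds, and $B$ agrees up to a null set with $\{f>y\}$ for some $y>0$, then $\lambda(B\setminus A)=0$.*

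*Proof* Choose $y\ge0$ such that, almost everywhere, $f\ge y$ on $B$ and $f\le y$ outside $B$. The value $y=f(k)$ will do. Since $\lambda(A\setminus B)\le\lambda(B\setminus A)$,

$$
\int_{A\setminus B}f\;\le\; y\,\lambda(A\setminus B)\;\le\; y\,\lambda(B\setminus A)\;\le\;\int_{B\setminus A}f .
$$

Adding $\int_{A\cap B}f$ gives the first claim. For the second claim, use the $y$ given there. The last inequality is then strict unless $\lambda(B\setminus A)=0$. □

## 4 Symmetric unimodal densities

**Theorem 1** (Chia–Nakano inequality) *If $f$ is a symmetric unimodal density with finite variance, then every decomposition pair $\{g,h\}$ of $f$ satisfies*

$$
\sigma_f\le\sigma_g+\sigma_h .
$$

*Proof* Translate the mode to $0$, so that $\mu_f=0$, and let $X$ have density $f$. Put $s=\sigma_g+\sigma_h$ and

$$
\rho(x)=s\,\min\left\{\frac{|x-\mu_g|}{\sigma_g},\ \frac{|x-\mu_h|}{\sigma_h}\right\}.
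$$

A minimum is at most each of its terms, so Eq. (1) gives

$$
\mathrm E\,\rho(X)^2\le \alpha s^2\!\int\frac{(x-\mu_g)^2}{\sigma_g^2}\,g(x)\,\mathrm dx+(1-\alpha)s^2\!\int\frac{(x-\mu_h)^2}{\sigma_h^2}\,h(x)\,\mathrm dx=s^2. \tag{2}
$$

For $k>0$, the set $\{\rho\le k\}$ is the union of the intervals

$$
I_k=\{x:|x-\mu_g|\le k\sigma_g/s\},\qquad J_k=\{x:|x-\mu_h|\le k\sigma_h/s\},
$$

whose lengths add up to $2k$. Applying Lemma 1 and taking complements, we obtain

$$
\mathrm P(|X|>k)\le \mathrm P(\rho(X)>k). \tag{3}
$$

Therefore

$$
\sigma_f^2=\int_0^\infty 2k\,\mathrm P(|X|>k)\,\mathrm dk\le\int_0^\infty 2k\,\mathrm P(\rho(X)>k)\,\mathrm dk=\mathrm E\,\rho(X)^2\le s^2, \tag{4}
$$

as required. □

The same two intervals determine the cases of equality.

**Theorem 2** (Condition for equality) *Under the assumptions of Theorem 1, $\sigma_f=\sigma_g+\sigma_h$ if and only if, after possibly interchanging $g$ and $h$,*

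$$
f=\mathcal U(\cdot\,|a,b),\qquad g=\mathcal U(\cdot\,|a,c),\qquad h=\mathcal U(\cdot\,|c,b)
$$

*for some $a<c<b$.*

*Proof* Example 1 gives sufficiency. For necessity, keep the notation above and suppose that $\sigma_f=s$. Then both inequalities in Eq. (4) are equalities. The two sides of Eq. (3) are right-continuous in $k$, so they agree for every $k>0$.

We first identify $f$. Take any $y>0$ for which $\{f>y\}$ has positive measure. Apart from the points $0,\pm k$, this set is an interval $[-k,k]$ with $0<k<\infty$. By the second part of Lemma 1, $I_k$ and $J_k$ cover $[-k,k]$ up to a null set. They are closed intervals with positive lengths adding up to $2k$. Hence they are $[-k,c]$ and $[c,k]$, in some order, with $-k<c<k$. Their midpoints are then a distance $k$ apart, that is,

$$
k=|\mu_g-\mu_h| .
$$

So $k$ does not depend on $y$. It follows that $f$ is constant for $0<|x|<k$ and zero for $|x|>k$, whence $f=\mathcal U(\cdot\,|-k,k)$.

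It remains to identify the components. Interchanging them if necessary, let $I_k=[-k,c]$. A point $x\in(c,k]$ lies in $J_k$ but not in $I_k$, so

$$
\rho(x)\le k<s\,|x-\mu_g|/\sigma_g .
$$

Equality in Eq. (2) therefore forces $g=0$ almost everywhere on $(c,k]$. Likewise, $h=0$ almost everywhere on $[-k,c)$. Equation (1) now gives $g=\mathcal U(\cdot\,|-k,c)$ and $h=\mathcal U(\cdot\,|c,k)$. □

Thus every symmetric unimodal density with finite variance is $\mathcal M$-undecomposable, and strictly so unless it is uniform.

## 5 Elliptical unimodal densities

To show the reach of the method, we also recover Theorem 2.3 of Chia and Nakano (2008). A density on $\mathbb R^d$ is *elliptical unimodal* if it has the form $p\big((x-\mu)^T\Sigma^{-1}(x-\mu)\big)$, where $\Sigma$ is positive definite and $p$ is non-negative and non-increasing on $(0,\infty)$. Any density $g$ with finite second moments has a positive definite covariance matrix $\Sigma_g$. Chia and Nakano call $v_g=(\det\Sigma_g)^{1/2}$ its *pseudo-volume*.

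**Theorem 3** (Several components and dimensions) *Let $f$ be an elliptical unimodal density on $\mathbb R^d$ with finite second moments. Suppose that $f=\sum_{i=1}^n\alpha_i g_i$, where $n\ge2$, the $g_i$ are densities and the $\alpha_i$ are positive with sum $1$. Then*

$$
v_f\le v_{g_1}+\cdots+v_{g_n}.
$$

*Equality can hold only if $d=1$ and $f$ is uniform.*

*Proof* An invertible affine change of variables multiplies all pseudo-volumes by the same factor. We may therefore assume that $f$ is a non-increasing function of $\|x\|$ and that $\Sigma_f$ is the identity, so that $v_f=1$. Let $X$ have density $f$. Put $V=\sum_i v_{g_i}$ and

$$
\rho(x)=V^{1/d}\min_i\left\{(x-\mu_{g_i})^T\Sigma_{g_i}^{-1}(x-\mu_{g_i})\right\}^{1/2}.
$$

The $i$th quadratic form has mean $d$ under $g_i$, so $\mathrm E\,\rho(X)^2\le d\,V^{2/d}$.

Let $B_k$ be the closed ball of radius $k$ about $0$. The set $\{\rho\le k\}$ is a union of $n$ closed ellipsoids whose volumes $\lambda(B_k)\,v_{g_i}/V$ add up to $\lambda(B_k)$. Lemma 1 holds for $B=B_k$ with the same proof, and gives $\mathrm P(\|X\|>k)\le\mathrm P(\rho(X)>k)$. Integrating as in Eq. (4), we obtain

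$$
d=\mathrm E\|X\|^2\le\mathrm E\,\rho(X)^2\le d\,V^{2/d}.
$$

Hence $V\ge1=v_f$.

Suppose that $V=1$. Take any $y>0$ for which $\{f>y\}$ has positive measure, so that this set agrees with some $B_k$ up to a null set. As in Theorem 2, the $n$ ellipsoids cover $B_k$ up to a null set. They are closed and their volumes add up to $\lambda(B_k)$, so their union is $B_k$ and their interiors are disjoint. By strict convexity, any two of them share at most one point. Removing these finitely many points leaves $n\ge2$ disjoint, non-empty, relatively closed pieces, and so disconnects $B_k$. This is impossible if $d\ge2$.

If $d=1$, the ellipsoids are consecutive intervals. Number the components in increasing order of their means. Then $\mu_{g_2}-\mu_{g_1}=k(\sigma_{g_1}+\sigma_{g_2})/V$. Again $k$ does not depend on $y$, and $f$ is uniform. □

## 6 Concluding remarks

The main theorem of Chia and Nakano (2009) and its equality condition follow from bounding a single quantity, $\mathrm E\,\rho(X)^2$, from both sides. The upper bound uses only that $f$ is a mixture of $g$ and $h$. The lower bound uses only that central intervals have maximum probability. Symmetry cannot simply be dropped, since Example 2 of that paper gives a skewed unimodal density that violates the inequality.

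The exponent $2$ plays no special role. Let $q>0$, and let $f$ be symmetric unimodal with mode $m$ and a finite absolute moment of order $q$. For any decomposition pair $\{g,h\}$ and any real $a,b$,

$$
\left(\int|x-m|^q f(x)\,\mathrm dx\right)^{1/q}\le\left(\int|x-a|^q g(x)\,\mathrm dx\right)^{1/q}+\left(\int|x-b|^q h(x)\,\mathrm dx\right)^{1/q}.
$$

To see this, repeat the proof of Theorem 1 with $a,b$ in place of $\mu_g,\mu_h$, and with the two terms on the right in place of $\sigma_g,\sigma_h$. Equation (2) becomes $\mathrm E\,\rho(X)^q\le s^q$, and Eq. (3) is integrated against $qk^{q-1}\,\mathrm dk$.
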